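# Beyond AdaSAM: The Optimal Accuracy of Sharpness-Aware Minimization for Every Number of Back-Propagations and Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) and its adaptive version AdaSAM back-propagate twice in succession through every mini-batch. The known analysis of AdaSAM sends the radius $\rho$ to zero, so it does not measure what this cost buys. We keep $\rho$ fixed and determine how accurately the mini-batch min-max objective can be optimized by any algorithm that uses each batch at most $r$ times in succession. Suppose that the losses are $L$-smooth, that gradient noise keeps the gradient of a batch of size $b$ above $\tau$ with high probability, and that $q=L\rho/\tau\le1/4$. For every fixed $r$, the best attainable gradient norm is

$$\Theta\big(L\rho\,q^{r-1}/\sqrt b\big).$$

A variant of AdaSAM reaches this floor with a dimension-free $\mathcal O(1/\sqrt{bT})$ rate in squared norm. Going below it takes exponentially many queries in the dimension, even with convex losses, parallel queries and derivatives of all orders. The floor of AdaSAM itself is $\Theta(L\rho q)$, a factor of order $\sqrt b$ above the optimum for $r=2$. For losses with $k+1$ bounded derivatives, the optimal floor is $\Theta(\rho^{k+k^2+\dots+k^r})$. Finally, a random depth avoids these floors with $1+\mathcal O(q)$ back-propagations per step on average.

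## I. Introduction

Sharpness-aware minimization [1] trains a model against the worst perturbation of its weights in a ball of radius $\rho$. It computes a gradient on a mini-batch, moves uphill along it, and computes a second gradient on the same batch. AdaSAM, analyzed by Sun et al. [2], passes the second gradient to AMSGrad [3]. They prove an $\mathcal O(1/\sqrt{bT})$ rate for the squared gradient of the ordinary loss, and list the cost of the two back-propagations as a problem for future work.

However, their guarantee cannot tell whether this cost is needed. The proof decouples the perturbation from the batch, at a price of order $L^2\rho^2$, and then lets $\rho$ vanish. The gradients of the ordinary and the sharpness-aware loss differ by at most $L\rho$, so this price is as large as the whole effect of sharpness. Meanwhile, other methods drop, reuse, pipeline or add ascent steps [1], [10]–[13], with no benchmark for the accuracy that a given number of steps allows.

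In this paper, we provide that benchmark. We call the number of successive uses of a batch the *depth* of an algorithm, and we find the optimal error floor at every depth and batch size. Our contributions are as follows.

- We prove that depth $r$ has a floor of order $L\rho q^{r-1}/\sqrt b$, which no subexponential number of samples or parallel queries can lower. We give a matching algorithm with adaptive learning rate, momentum and linear speedup.
- We determine the floor of AdaSAM. It is optimal among all depth-two methods when $b=1$, and loses a factor of order $\sqrt b$ in general.
- We find the exact exponent of $\rho$ at every depth and every order of smoothness.
- We show that large depth is needed only rarely. Randomizing it removes the bias at an average cost close to one back-propagation.

## II. Preliminary and Related Work

### A. Problem Setup

Let $f(x)=\mathbb E_\xi f_\xi(x)$ on $\mathbb R^d$. A batch $B$ consists of $b$ independent examples, and $f_B$ is the average of their losses. Since SAM perturbs each batch separately, its objective is the $m$-sharpness loss of [1], [4] with $m=b$:

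$$F(x)=\mathbb E_B\max_{\|\delta\|\le\rho}f_B(x+\delta).\tag{1}$$

We write $\nabla F(x)=\mathbb E\nabla f_B(x+\delta_B^*)$, where $\delta_B^*$ is any measurable choice of maximizer. For $L$-smooth losses,
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle-\tfrac L2\|x'-x\|^2,$$
so this is the gradient wherever $F$ is differentiable. Our results hold for every choice of maximizers.

*Depth.* An algorithm has access to a stream of independent batches. In one *round*, it selects a batch, new or previously used, and a finite set of query points. It receives the value and all existing derivatives of $f_B$ at these points. Its choices may depend on all earlier answers and on a random seed, and its memory and computation are unlimited. It has *depth $r$* if no batch is selected in more than $r$ rounds. Its output may be any point.

AMSGrad and Momentum-SAM [11] have depth one. SAM, AdaSAM, LookSAM [10] and SAMPa [12] have depth two.

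*Notations.* The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Squares, roots, quotients and maxima of vectors are taken coordinatewise.

### B. Related Work

*Sharpness-aware minimization.* Convergence results for the ordinary loss appear in [2], [4]–[7]. In particular, Si and Yun [5] show that fixed-radius SAM can leave a squared gradient of order $L^2\rho^2$. These results concern particular updates, whereas we study objective (1) and all algorithms. Wen, Ma and Li [8] identify the sharpness that SAM reduces near a manifold of minimizers. Ahn, Jadbabaie and Sra [9] give upper complexity bounds for finding flat minima. Multi-step ascent is examined in [1], [13]. Xie, Pethick and Cevher [12] observe experimentally that the two gradients should come from the same batch.

*Oracle lower bounds.* Chains of hidden directions go back to Nemirovski [14]. Our smooth gates follow Carmon et al. [15]. Arjevani et al. [16] prove polynomial stochastic lower bounds with several simultaneous queries per sample. Bernasconi et al. [17] prove exponential hardness for nonconvex–nonconcave min-max problems. Our hard instances have convex losses and become easy at larger depth. To our knowledge, no earlier work determines the accuracy attainable at a given depth.

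*Tools for the upper bounds.* We use the auxiliary sequence and delayed preconditioner of [2], [23], a strongly concave inner penalty as in [18], the stability argument of Feldman and Vondrák [19], and a control variate as in [20]. Randomized truncation is taken from Rhee and Glynn [21]. It was applied to sample-dependent inner problems in [22].

## III. Methodology

### A. AdaSAM of Depth $r$

For a threshold $\tau>0$, define the safeguarded normalization

$$\Pi(g)=\frac{\rho\,g}{\max\{\|g\|,\,3\tau/4\}}.$$

**Algorithm 1.** The inputs are $x_0$, $\gamma>0$, $\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, a depth $r\ge1$ and an integer $J\ge0$. Set $m_{-1}=v_{-1}=0$ and $\hat v_{-1}=\epsilon^2$. For $t=0,\dots,T-1$:

1. Draw a batch $B$. Set $s_t=\nabla f_B(x_t)$ and $g\leftarrow s_t$.
2. Repeat $J$ times: draw a fresh batch $B'$ and set $g\leftarrow s_t+\nabla f_{B'}(x_t+\Pi(g))-\nabla f_{B'}(x_t)$.
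3. Repeat $r-1$ times: $g\leftarrow\nabla f_B(x_t+\Pi(g))$. Call the result $g_t$.
4. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
5. Set $\hat v_t=\max(\hat v_{t-1},v_t)$ and $x_{t+1}=x_t-\gamma m_t/\sqrt{\hat v_t}$.

**Remark 1.** Each $B'$ is used in one round, so the algorithm has depth $r$. With $J=0$, it is AMSGrad when $r=1$, and AdaSAM up to the safeguard when $r=2$. Step 2 trades extra samples for depth. It is not meant to save gradient evaluations.

We also consider a *random-depth* version. Let $q=L\rho/\tau\le1/4$, and draw an independent integer $R\ge1$ with $\mathbb P(R>j)=(3q)^j$. Put $g^0=s_t$ and $g^j=\nabla f_B(x_t+\Pi(g^{j-1}))$. Replace steps 2 and 3 by

$$g_t=g^0+\sum_{j=1}^{R-1}\frac{g^j-g^{j-1}}{(3q)^j}.\tag{2}$$

### B. Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla f_\xi$ is $L$-Lipschitz, and $f$ is bounded below.

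**Assumption 2 (Bounded gradients and variance).** For all $x$, we have $\|\nabla f_\xi(x)\|\le G$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Non-vanishing batch gradients).** For all $x$, we have $\mathbb P(\|\nabla f_B(x)\|<\tau)\le p\le1/2$. Moreover, $q=L\rho/\tau\le1/4$.

**Remark 2.** Assumptions 1 and 2 are those of [2], with a Euclidean gradient bound. Assumption 3 describes the regime in which the Taylor expansion behind SAM is accurate on most batches. Near stationary points of $f$, it is the noise that keeps $\nabla f_B$ large, so the natural scale of $\tau$ is $\sigma/\sqrt b$. We put $\Lambda=G/(\tau\sqrt b)$. A problem is called *admissible* if it satisfies Assumptions 1–3 with $\sigma=G=5\tau\sqrt b$.

**Theorem 1 (Upper bounds).** *Let Assumptions 1–3 hold. Let $\epsilon\le2G$, $\alpha=\gamma/\epsilon$ and $\Delta=F(x_0)-\inf F+\tau\rho$. There is a constant $C$, depending only on $\beta_1$ and $G/\epsilon$, such that for $\alpha\le1/(CL)$,*

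$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le C\Big[\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{b}+G^2\min\Big\{(1-\beta_2)^2,\frac dT\Big\}+D^2+L^2\rho^2p^2\Big].$$

*The bias $D$ is as follows.*

- *(a) If $J=0$, then $D=L\rho(4q/3)^{r-1}$. This also holds without the safeguard, and hence for the original AdaSAM.*
- *(b) If $J=\lceil\log_9b\rceil$, then $D=(4+24\Lambda)\,L\rho(4q/3)^{r-1}/\sqrt b$.*
- *(c) For the random-depth version, $D=0$. Its expected number of back-propagations per step is $1/(1-3q)$.*

Taking $\alpha\asymp\sqrt{b/T}$ and $1-\beta_2\le1/T$ makes the first three terms $\mathcal O(1/\sqrt{bT})$ for large $T$, independently of $d$. Our main result is that the bias in (b) cannot be improved by any method.

**Theorem 2 (Lower bound at every depth).** *There is an absolute constant $c>0$ with the following property. Let $r,b\ge1$, $q=L\rho/\tau\le1/4$ and $p\in(0,1/2]$, and put*

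$$\mathcal E=\frac{c\,L\rho\,(cq)^{r-1}}{\sqrt b}.$$

*There is $d_0=d_0(r,b,q)$ such that, if $d\ge d_0\log(N/p)$, every depth-$r$ algorithm making at most $N$ queries has an admissible problem on which its output $\hat x$ satisfies*

$$\|\nabla F(\hat x)\|\ge\mathcal E\qquad\text{and}\qquad F(\hat x)-\inf F\ge\mathcal E^2/L$$

*with probability at least $1/3$. In this problem every $f_\xi$ is convex and $C^\infty$, and $F(0)-\inf F\le\rho G$.*

**Corollary 1 (Optimal floor).** *Fix $r$, and let $0<p\le q^{r-1}/\sqrt b$. On admissible problems, depth $r$ attains*

$$\mathbb E\|\nabla F(\hat x)\|^2=\mathcal O\big(L^2\rho^2q^{2r-2}/b\big)$$

*with a number of gradient queries independent of $d$. No depth-$r$ algorithm with $e^{o(d)}$ queries improves this guarantee by more than a factor depending only on $r$.*

This follows from Theorem 2 and from Theorem 1(b), applied to a uniformly random iterate with $\beta_1$ and $G/\epsilon$ fixed. The next theorem shows that AdaSAM does not gain the factor $1/b$, however it is tuned.

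**Theorem 3 (The floor of AdaSAM).** *For all $b\ge1$, $q\le1/4$ and $p\in(0,1/2]$, there is an admissible problem on which AdaSAM, for all $x_0,\gamma,\epsilon,\beta_1,\beta_2$, satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\ge c\,L\rho\,q.$$

*Here $c>0$ is an absolute constant.*

The instances in Theorem 2 have third derivatives that grow as $\rho\to0$. The hierarchy persists without this feature, with different exponents.

**Theorem 4 (Smoother losses).** *Fix $k\ge2$, $r$, $b$, and a constant $M$ that is sufficiently large in terms of $k$. Put $\theta=k+k^2+\dots+k^r$. Consider admissible problems with $L=\tau=1$ and $0<p\le\rho^\theta$, whose losses are $C^{k+1}$ with derivatives of orders $3,\dots,k+1$ bounded by $M$. As $\rho\to0$, the optimal floor for $\|\nabla F\|$ at depth $r$ is $\Theta(\rho^{\theta})$. It is attained with a dimension-free number of $k$-th order queries, and cannot be improved with $e^{o(d)}$ queries. The constants depend only on $k,r,b,M$.*

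**Remark 3.** We note three consequences.

- When $\tau\asymp\sigma/\sqrt b$, the optimal floor is $L\rho/\sqrt b$ at depth one and $L^2\rho^2/\sigma$ at depth two. The floor of AdaSAM is $\sqrt b\,L^2\rho^2/\sigma$.
- The constant in Theorem 2 does not depend on $r$. Hence, when $p$ is negligible, the depth needed to reach accuracy $\zeta\le L\rho/\sqrt b$ with subexponentially many queries is
$$\Theta\Big(1+\frac{\log(L\rho/(\zeta\sqrt b))}{\log(1/q)}\Big).$$
- By Theorem 1(c), the obstruction lies in the maximum depth. The average depth can be close to one.

### C. Proof Sketch

For the upper bounds, the ascent map is a contraction with factor $4q/3$, so each round on $B$ gains that factor. Replacing one example moves the worst perturbation by only $\mathcal O(\rho/\sqrt b)$. Fresh batches can therefore stand in for $B$ up to relative error $1/\sqrt b$, which is what step 2 exploits.

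For the lower bound, the same distance $\rho/\sqrt b$ leaves room to give every possible batch its own small ball, centered near its ascent point. In that ball we place a chain of $r$ links. All members of the batch carry the same chain, so averaging does not weaken it. Only the sum of their linear terms is visible, so the algorithm cannot find the ball of any other batch that shares one of these members.

The exact maximizer opens every link, and its displacement shrinks by a factor of order $q$ per link. An algorithm uncovers only one link per round. The last link decides on which side of a hyperplane the minimizer of $F$ lies, and it is still hidden after $r$ rounds. Complete proofs are in the Appendix.

## IV. Conclusion

We determined the accuracy that $r$ successive back-propagations per batch can reach on the sharpness-aware objective. The result identifies when AdaSAM is optimal and how much it loses otherwise.

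The matching bounds concern the regime $L\rho\le\tau/4$ and an oracle that returns derivatives of the batch loss. The hard data sets are so large that examples do not recur. Larger radii, per-example gradients when $b>1$, and many passes over a small data set remain open. We make no claim about test error.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[2] H. Sun, L. Shen, Q. Zhong, L. Ding, S. Chen, J. Sun, J. Li, G. Sun, D. Tao. AdaSAM: Boosting sharpness-aware minimization with adaptive learning rate and momentum for training deep neural networks. arXiv:2303.00565.

[3] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[4] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[5] D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.

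[6] P. D. Khanh, H.-C. Luong, B. Mordukhovich, D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. arXiv:2401.08060.

[7] S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692.

[8] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[9] K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.

[10] Y. Liu, S. Mai, X. Chen, C.-J. Hsieh, Y. You. Towards efficient and scalable sharpness-aware minimization. CVPR, 2022.

[11] M. Becker, F. Altrock, B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033.

[12] W. Xie, T. Pethick, V. Cevher. SAMPa: Sharpness-aware minimization parallelized. NeurIPS, 2024.

[13] J. Chen, Z. Zhou. Revisiting sharpness-aware minimization: A more faithful and effective implementation. arXiv:2603.10048.

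[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[17] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[18] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

[19] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.

[20] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[21] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

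[22] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.

[23] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.

## Appendix: Proof of the Main Results

Throughout, we use the surrogate

$$\tilde F(x)=\mathbb E\max_{\|\delta\|\le\rho}\Big[f_B(x+\delta)+\frac{3\tau}{8\rho}(\rho^2-\|\delta\|^2)\Big].$$

Let $\tilde\delta$ be its inner maximizer, and put $\tilde g=\nabla f_B(x+\tilde\delta)$. Lemma 1 shows that $\tilde F$ is smooth and close to $F$, and that $\nabla\tilde F=\mathbb E\tilde g$. The three lemmas are proved in Section E.

### A. Proof of Theorem 1

Fix $x=x_t$, and write $s=s_t$ and $q'=4q/3\le1/3$. By Lemma 1, each repetition of step 3 multiplies $\|g-\tilde g\|$ by at most $q'$. Also $\|s-\tilde g\|\le L\rho$.

*Case (a).* We obtain $\|g_t-\tilde g\|\le L\rho q'^{\,r-1}$. Removing the safeguard changes $g_t$ only if $\|s\|<\tau$, and then by at most $2L\rho$. This adds at most $2L\rho p$ to the bias.

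*Case (b).* For a batch $B$, define

$$W_B(\delta)=\nabla f_B(x+\delta)-\nabla f_B(x)-\nabla f(x+\delta)+\nabla f(x).$$

If one repetition of step 2 turns $g$ into $g^+$, then

$$g^+-\tilde g=\big[\nabla f(x+\Pi(g))-\nabla f(x+\tilde\delta)\big]+W_{B'}(\Pi(g))-W_B(\tilde\delta).$$

Since $\tilde\delta=\Pi(\tilde g)$, the first term has norm at most $\|g-\tilde g\|/3$. The second has $L^2$ norm at most $L\rho/\sqrt b$, because $B'$ is independent of $g$. Lemma 2 bounds the third. Therefore

$$\|g^+-\tilde g\|_{L^2}\le\tfrac13\|g-\tilde g\|_{L^2}+(2+16\Lambda)L\rho/\sqrt b.$$

As $3^{-J}\le b^{-1/2}$, the error after step 2 is at most $(4+24\Lambda)L\rho/\sqrt b$. Step 3 multiplies it by at most $q'^{\,r-1}$.

*Case (c).* We have $\|g^j-g^{j-1}\|\le L\rho q'^{\,j-1}$. Hence the sum in (2) has norm at most
$$\frac{L\rho}{3q}\sum_{j\ge0}(4/9)^j=\frac{3\tau}5.$$
Averaging over $R$ gives $\mathbb E_Rg_t=\lim_jg^j=\tilde g$. The expected cost is $\mathbb ER=1/(1-3q)$.

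*Conclusion.* In every case $\|g_t-s\|\le\tau\le G$, so $\|g_t\|\le2G$. Since $f$ is smooth and bounded below, $\inf\|\nabla f\|=0$. Assumption 3 then gives

$$\tau^2/2\le\inf_x\mathbb E\|\nabla f_B(x)\|^2\le\sigma^2/b.$$

Thus the conditional variance of $g_t$ is at most $2\sigma^2/b+2\tau^2\le6\sigma^2/b$. Apply Lemma 3 to $\tilde F$, and pass to $F$ by Lemma 1(iii). ∎

### B. Proof of Theorem 2

The rescaling $f_\xi\mapsto(\tau^2/L)f_\xi(L\,\cdot/\tau)$ lets us assume that $L=\tau=1$ and $\rho=q\le1/4$. We give the construction for a general integer $k\ge1$. Theorem 2 uses $k=1$.

**Step 1: The random problem.** Fix three $C^\infty$ functions:

- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\phi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\chi$ is nonnegative and nondecreasing, with $\chi'=1$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$.

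Let $h$ be the radial function with $h(0)=0$ and radial derivative $\frac12\int_0^{\|x\|}\psi$. It equals $\|x\|^2/4$ on the unit ball. It satisfies $\|\nabla h\|\le1$ and $0\preceq\nabla^2h\preceq I/2$.

For a constant $\kappa\in(0,1]$ depending only on $k$, chosen in Step 2, put

$$\ell_1=\frac{\rho}{8\sqrt b},\qquad\ell_{j+1}=\frac{\kappa\rho\,\ell_j^k}{5},\qquad A=\frac{\kappa\ell_r^k}{10},\qquad K=\Big\lceil\frac{100N^2b^2}{\min(p,A^2)}\Big\rceil.$$

Let $n=\lfloor(d-1)/2\rfloor$, and write $x=(y,z,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{d-1-n}$. Let $\mathcal A$ be the set of $a\in\{-1,0,1\}^K$ with exactly $b$ nonzero entries. Draw the following independently:

- a uniform sign $s$;
- vectors $u_1,\dots,u_K\sim\mathcal N(0,I_n/n)$;
- for each pair $\{a,-a\}\subset\mathcal A$, a uniformly random orthonormal family $e_{a,2},\dots,e_{a,r}$ in the $w$-space, with $e_{-a,j}=-e_{a,j}$.

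Put $U_a=b^{-1/2}\sum_ia_iu_i$, which we also regard as the vector $(0,U_a,0)$. For a given $a$, use the orthonormal coordinates $\omega_j=\langle e_{a,j},w\rangle$ for $2\le j\le r$, and $\omega_{r+1}=sy$. Define

$$Q_a(x)=\ell_1^{k+1}\chi\Big(\frac{\omega_2}{\ell_1}\Big)+\sum_{j=2}^r\ell_j^{k+1}\phi\Big(\frac{\omega_j}{\ell_j}\Big)\chi\Big(\frac{\omega_{j+1}}{\ell_j}\Big),\qquad H_a(x)=\kappa\,\psi\Big(\frac{\|x-\rho U_a\|}{\ell_1}\Big)Q_a(x).$$

Only the last of the $r$ terms of $Q_a$ involves $s$. An example is a uniform pair $\xi=(i,\varsigma)\in\{1,\dots,K\}\times\{\pm1\}$, with loss

$$f_\xi(x)=h(x)+3\sqrt b\,\varsigma\langle u_i,z\rangle+\sum_{a:\,a_i=\varsigma}H_a(x).$$

A batch has a repeated index with probability $p_0\le b^2/(2K)\le\min(p,A^2)/200$. Otherwise we call it *regular* and identify it with some $a\in\mathcal A$. In that case

$$f_B=h+3\langle U_a,z\rangle+H_a+\sum_{a'\ne a}\frac{\#\{i:a_i'=a_i\ne0\}}{b}H_{a'}.\tag{3}$$

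**Step 2: Admissibility.** Let $\mathcal G$ be the event that $|\langle u_i,u_j\rangle-\mathbf 1_{i=j}|\le1/(32b^2)$ for all $i,j$. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le2K^2e^{-c_0n/b^4}$ for an absolute $c_0>0$.

On $\mathcal G$, the Gram matrix of any $2b$ or fewer of the $u_i$ is within $1/(16b)$ of the identity. Distinct elements of $\mathcal A$ satisfy $\|a-a'\|^2\ge2$. Therefore

$$\big|\|U_a\|-1\big|\le\frac1{16b},\qquad\|U_a-U_{a'}\|\ge\frac1{\sqrt b}\quad(a\ne a').$$

The support of $H_a$ lies within $2\ell_1=\rho/(4\sqrt b)$ of $\rho U_a$. So these supports are disjoint and lie in the unit ball.

Next, $\|\nabla^iQ_a\|\le C_k\ell_1^{k+1-i}$ for $0\le i\le k+1$. For $i\le k$, this follows by summing over $j$, since $\ell_{j+1}\le\ell_j/2$. For $i=k+1$, take a unit vector with chain coordinates $v_j$, where $v_1=0$. The derivative along it is at most a constant times $\sum_j(|v_j|+|v_{j+1}|)^{k+1}$, which is bounded independently of $r$.

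By the Leibniz rule, we can now choose $\kappa=\kappa(k)$ so that

$$\|\nabla^iH_a\|\le\ell_1^{k+1-i}/4\qquad(0\le i\le k+1).\tag{4}$$

On $\mathcal G$, each $f_\xi$ is consequently convex and $1$-smooth. It is $\frac14$-strongly convex on the unit ball, and $\|\nabla f_\xi\|\le5\sqrt b$. A regular batch has $1\le\|\nabla f_B\|\le5$ everywhere. Also $F\ge f\ge0$ and $f_B(0)=0$. Thus the problem is admissible, Assumption 3 holds with $p_0$ in place of $p$, and $F(0)-\inf F\le\rho G$.

**Step 3: The maximizer opens the whole chain.** Work on $\mathcal G$. Take $x=0$ and a regular batch $a$. By Lemma 1, $\tilde\delta=\lambda\nabla f_B(\tilde\delta)$, where $\lambda\in[\rho/5,\rho]$ and $\|\tilde\delta\|=\rho$. Let $H$ be the sum of the bump terms in (3). Then

$$(1-\lambda/2)\,\tilde\delta=\lambda\big(3U_a+\nabla H(\tilde\delta)\big),\qquad\|\nabla H\|\le\ell_1/4.\tag{5}$$

The inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ gives

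$$\|\tilde\delta-\rho U_a\|\le\frac{\rho\,\ell_1}{6\|U_a\|}+\frac{\rho}{16b}<\ell_1.$$

Hence $H=\kappa Q_a$ near $\tilde\delta$. Taking components in (5), we find that at $\tilde\delta$,

$$\omega_{j+1}=\frac{\lambda\kappa}{1-\lambda/2}\,\frac{\partial Q_a}{\partial\omega_{j+1}}\ge0\qquad(1\le j\le r).$$

The sign holds because $\phi,\phi',\chi,\chi'$ are all nonnegative.

We claim that $\omega_{j+1}\ge\ell_{j+1}$ for $1\le j\le r$. The $j$-th term of $Q_a$ has no factor $\phi$ when $j=1$. For $j\ge2$, that factor equals $1$ by induction. If $\omega_{j+1}\ge\ell_j$, the claim holds. Otherwise $\chi'(\omega_{j+1}/\ell_j)=1$, so $\partial Q_a/\partial\omega_{j+1}\ge\ell_j^k$. This gives $\omega_{j+1}\ge\kappa\rho\ell_j^k/5=\ell_{j+1}$, proving the claim.

In particular,
$$s\,\partial_yf_B(\tilde\delta)=\omega_{r+1}/\lambda\ge\ell_{r+1}/\rho=2A.$$
Every batch has $|\partial_yf_B|\le2$. Averaging yields

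$$s\,\partial_y\tilde F(0)\ge2A(1-p_0)-2p_0\ge A.\tag{6}$$

**Step 4: An accurate output reveals $s$.** The map $(y,z,w)\mapsto(y,-z,-w)$ exchanges the losses of $(i,+1)$ and $(i,-1)$. It therefore preserves $\tilde F$, so $\nabla\tilde F(0)$ is parallel to the $y$-axis.

The function $\tilde F$ is convex, and it is $\frac14$-strongly convex on $\{\|x\|\le3/4\}$. Thus every $x$ with $sy\ge0$ satisfies

$$\tilde F(x)\ge\tilde F(0)+\tfrac18\|x\|\min\{\|x\|,3/4\}.$$

For $x'=(-2sA/3,0,0)$, inequality (6) and $\frac32$-smoothness give $\tilde F(x')\le\tilde F(0)-A^2/3$. By convexity,

$$\|\nabla\tilde F(x)\|\ge\frac{\tilde F(x)-\tilde F(x')}{\|x-x'\|}\ge\frac{A^2/3+\|x\|\min\{\|x\|,3/4\}/8}{\|x\|+A}\ge\frac A9.$$

For the last step, consider $\|x\|\le2A$ and $\|x\|>2A$ separately. Lemma 1(iii), with $p_0\le A^2/200$, now shows that

$$sy\ge0\quad\Longrightarrow\quad\|\nabla F(x)\|\ge A/10\quad\text{and}\quad F(x)-\inf F\ge A^2/4.\tag{7}$$

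**Step 5: Depth $r$ does not reveal $s$.** In this step we do not condition on $\mathcal G$. The algorithm uses at most $N$ batches. With probability at least $199/200$, all $Nb$ indices in the first $N$ batches are distinct. Condition on such batches and on the algorithm's seed.

Define an *ideal oracle* as follows. In the $j$-th round on batch $a$, it answers with

$$h+3\langle U_a,z\rangle+\kappa\,\psi(\|x-\rho U_a\|/\ell_1)\,Q_a^{<j},$$

where $Q_a^{<j}$ is the sum of the first $j-1$ terms of $Q_a$. This answer depends only on $U_a$ and $e_{a,2},\dots,e_{a,j}$. Since $j\le r$, the whole ideal run is independent of $s$.

By (3), the real and ideal functions agree in a neighborhood of a query $x$ unless one of the following three events occurs. We bound their probabilities in the ideal run.

*(i) The round is $j=1$, and $\|x-\rho U_a\|\le2\ell_1$.* If $Y\sim\mathcal N(\mu,vI_n/n)$, then for any fixed $y_0$, Anderson's inequality and the Chernoff bound give

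$$\mathbb P(\|Y-y_0\|^2\le v/8)\le(e^{7/8}/8)^{n/2}\le e^{-n/2}.\tag{8}$$

First-round queries are independent of $U_a\sim\mathcal N(0,I_n/n)$. Hence this event has probability at most $e^{-n/2}$ per query.

*(ii) Some $a'\ne a$ that shares a signed index with $a$ has $\|x-\rho U_{a'}\|\le2\ell_1$.* Condition on all the frames and on the vectors $U$ of the $N$ batches. This determines the ideal run.

The conditional law of $U_{a'}$ is Gaussian with covariance $vI_n/n$. Here $bv$ is the squared distance from $a'$ to the span of the $N$ batches, viewed as vectors in $\mathbb R^K$. These batches have disjoint supports. On the support of $a$, the numbers $a_ia_i'\in\{-1,0,1\}$ include a $1$ and are not all equal to $1$. Their squared deviations from their mean therefore sum to at least $1/2$, so $v\ge1/(2b)$.

Since $(2\ell_1/\rho)^2=1/(16b)\le v/8$, inequality (8) applies. A union bound over $a'$ gives probability at most $(2K)^be^{-n/2}$ per query.

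*(iii) The round is $j\ge2$, $\|w\|\le2\ell_1$, and $\langle e_{a,i},w\rangle\ge\ell_i/2$ for some $i\ge j$.* The queries of this round depend on the frame of $a$ only through $e_{a,2},\dots,e_{a,j-1}$. Given these vectors, each later $e_{a,i}$ is uniform on the unit sphere of a subspace of dimension at least $n-r$.

A uniform unit vector $e\in\mathbb R^m$ satisfies $\mathbb P(\langle e,v\rangle\ge\eta)\le\exp(-m\eta^2/2)$ whenever $\|v\|\le1$ and $\eta>0$. So this event has probability at most $r\exp\big(-(n-r)\ell_r^2/(32\ell_1^2)\big)$ per query.

**Step 6: Conclusion.** We have $\log K\le C(k,r,b,\rho)\log(N/p)$. Thus, for a suitable $d_0=d_0(k,r,b,\rho)$ and all $d\ge d_0\log(N/p)$, the event $\mathcal G^c$ has probability at most $1/100$. The same holds for each of (i)–(iii), summed over the $N$ queries.

In the ideal run, $\mathbb P(s\hat y\ge0)\ge1/2$. In the real run, $\mathcal G$ and $s\hat y\ge0$ therefore hold together with probability greater than $1/3$. By averaging, some fixed problem satisfying $\mathcal G$ has $\mathbb P(s\hat y\ge0)\ge1/3$.

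For $k=1$, we have $A=(\kappa\rho/5)^r/(16\sqrt b)$. Hence (7) proves the theorem with $c=\kappa/800$. ∎

### C. Proof of Theorem 3

Again let $L=\tau=1$. Write $x=(y,z)\in\mathbb R\times\mathbb R^n$. For $u$ uniform on the unit sphere of $\mathbb R^n$, put

$$f_u(x)=h(y)+h(z)+3\sqrt b\,\langle u,z\rangle+H(x),\qquad H(x)=\kappa\rho^2\phi(2\|z\|/\rho)\,\chi(y/\rho).$$

Choose an absolute $\kappa\le1/200$ so that $\|\nabla H\|\le\rho/200$ and $\|\nabla^2H\|\le1/4$.

The linear part of $f_B$ is $3\langle U,z\rangle$, where $U=b^{-1/2}\sum_iu_i$. Call the batch *regular* if $3\|U\|\in[5/2,7/2]$. A regular batch has $\|\nabla f_B\|\ge1$ everywhere. We have $\mathbb E\|U\|^2=1$ and $\operatorname{Var}\|U\|^2\le2/n$. So for large $n$, irregular batches have probability $p_0\le\min(p,\kappa\rho/200)$, and the problem is admissible.

Let $V(x)$ be the expected $y$-coordinate of the AdaSAM gradient at $x$. We claim that

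$$V(x)\le301\|\nabla F(x)\|-\kappa\rho^2/20\qquad\text{for all }x.\tag{9}$$

Since $|V-\partial_yF|\le2\rho$, this holds when $\|\nabla F(x)\|>\rho/100$. Suppose from now on that $\|\nabla F(x)\|\le\rho/100$.

*Localization.* If $\|x\|\ge3/4$, then $\|\nabla F(x)\|\ge3/8-\rho/2-\rho/200$, a contradiction. On $\{\|x\|\le3/4\}$, the function $\tilde F$ is $\frac14$-strongly convex.

By symmetry, $\nabla_z\tilde F(0)=0$. At the origin, $\tilde\delta=\lambda\tilde g$ with $\lambda\le1/3$, so $|\tilde g_y|\le|\tilde g_y|/6+\rho/200$. Hence $\|\nabla\tilde F(0)\|\le\rho/100$. It follows that $\|x\|/4\le\rho/50+2\rho p_0$, and so $\|x\|\le\rho/10$.

*The two gradients.* On the $\rho$-ball around $x$, every batch has $|\partial_yf_B|\le\rho$, and a regular batch has $2\le\|\nabla f_B\|\le5$. For a regular batch, both the AdaSAM perturbation and the true maximizer therefore satisfy $\|\delta\|=\rho$ and $|\delta_y|\le\rho/8$. At both perturbed points, $\phi=1$ and $\chi'=1$. At $x$ itself, $\phi=0$.

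Put $\mu=y/2+\kappa\rho$. For some $\lambda,\lambda^*\in[\rho/5,\rho]$, we obtain

$$g_y=\mu+\frac{\lambda y}4=\Big(1+\frac\lambda2\Big)\mu-\frac{\kappa\rho\lambda}2,\qquad\partial_yf_B(x+\delta^*)=\frac{\mu}{1-\lambda^*/2}.$$

The second identity gives $|\mu|\le\|\nabla F(x)\|+2p_0\rho$. The first then gives

$$V(x)\le2\|\nabla F(x)\|+5p_0\rho-(1-p_0)\kappa\rho^2/10,$$

which proves (9).

*Averaging over time.* Consider only the $y$-coordinates of the algorithm. We always have $|g_t|\le2$, and $\operatorname{sign}(y_t)g_t\ge1/4$ when $|y_t|\ge2$. After a bounded number of consecutive steps in $[2,\infty)$ or in $(-\infty,-2]$, the momentum therefore has the sign of $y_t$. Each step has length at most $2\gamma/\epsilon$. So $\sup_t|y_t|$ has a deterministic bound.

The sequence $\sqrt{\hat v_t}$ is nondecreasing and bounded. Summation by parts shows that

$$\sum_{t<T}g_t=\frac{\beta_1}{1-\beta_1}m_{T-1}-\frac1\gamma\sum_{t<T}\sqrt{\hat v_t}\,(y_{t+1}-y_t)$$

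is bounded uniformly in $T$. Thus $T^{-1}\sum_{t<T}\mathbb EV(x_t)\to0$. Averaging (9) proves the theorem with $c=\kappa/6020$. ∎

### D. Proof of Theorem 4

For the lower bound, use Section B with the given $k$. The derivatives of $h$ of orders $3,\dots,k+1$ have dimension-free bounds. By (4), so do those of every $f_\xi$. The recursion gives $\ell_j\asymp\rho^{1+k+\dots+k^{j-1}}$, so $A\asymp\rho^\theta$. Now apply (7).

For the upper bound, let $\delta_0=0$. For $j=0,\dots,r-1$, use one round to obtain the Taylor polynomial $P_j$ of degree $k-1$ of $\delta\mapsto\nabla f_B(x+\delta)$ at $\delta_j$. For small $\rho$, it is $2$-Lipschitz on the $\rho$-ball. Then $\Pi\circ P_j$ is a $\frac23$-contraction of that ball. Let $\delta_{j+1}$ be its fixed point.

Put $E_j=\|P_j(\delta_{j+1})-\tilde g\|$. Then

$$\|\delta_{j+1}-\tilde\delta\|\le\tfrac{4\rho}3E_j,\qquad E_j\le2\|\delta_{j+1}-\tilde\delta\|+M\|\delta_j-\tilde\delta\|^k.$$

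Hence $E_j\le3M\|\delta_j-\tilde\delta\|^k$. Starting from $\|\delta_0-\tilde\delta\|\le\rho$, induction gives $E_{r-1}=\mathcal O(\rho^\theta)$.

Use $g_t=P_{r-1}(\delta_r)$ in steps 4 and 5 of Algorithm 1. For small $\rho$, we have $\|g_t-s_t\|\le1$. The concluding argument of Section A then applies with $D=\mathcal O(\rho^\theta)$. ∎

### E. Technical Lemmas

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

- *(i) The maximizer $\tilde\delta$ is unique, and $\tilde\delta=\Pi(\tilde g)$. The map $\Pi$ is $\frac{4\rho}{3\tau}$-Lipschitz. Hence $g\mapsto\nabla f_B(x+\Pi(g))$ is a $\frac{4q}3$-contraction with fixed point $\tilde g$.*
- *(ii) We have $\nabla\tilde F=\mathbb E\tilde g$, and this gradient is $\frac32L$-Lipschitz.*
- *(iii) We have $0\le\tilde F-F\le\tau\rho p$ and $\|\nabla\tilde F-\nabla F\|\le2L\rho p$.*

*Proof.* The penalty has curvature $3\tau/(4\rho)\ge3L$, so the inner problem is strongly concave. Its optimality condition says that $\tilde\delta$ is the projection of $\frac{4\rho}{3\tau}\tilde g$ onto the $\rho$-ball. This projection is $\Pi(\tilde g)$. Since projections are nonexpansive, (i) follows.

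By (i),
$$\|\tilde\delta(x)-\tilde\delta(x')\|\le\tfrac13\big(\|x-x'\|+\|\tilde\delta(x)-\tilde\delta(x')\|\big).$$
So $\tilde\delta$ is $\frac12$-Lipschitz. Danskin's theorem and dominated convergence give (ii).

Suppose that $\|\nabla f_B(x)\|\ge\tau$. Then $\|\tilde g\|\ge3\tau/4$, so $\|\tilde\delta\|=\rho$. The nonnegative penalty vanishes at $\tilde\delta$, which is therefore also the unique maximizer in (1). On the remaining batches, the two inner values differ by at most $\tau\rho$ and the two gradients by at most $2L\rho$. This proves (iii). ∎

**Lemma 2.** *With $W_B$ as in Section A, we have $\|W_B(\tilde\delta)\|_{L^2}\le(1+16\Lambda)L\rho/\sqrt b$.*

*Proof.* We adapt the second-moment argument of [19]. Replacing one example changes $\nabla f_B$ by at most $2G/b$ everywhere. By Lemma 1(i), it changes $\tilde\delta$ by at most

$$\eta=\frac32\cdot\frac{4\rho}{3\tau}\cdot\frac{2G}b=\frac{4\Lambda\rho}{\sqrt b}.$$

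Write $W_B=b^{-1}\sum_iW_i$, where $W_i$ is the corresponding expression for example $\xi_i$. Each $W_i$ is $2L$-Lipschitz. For fixed $\|\delta\|\le\rho$, it has mean zero and second moment at most $L^2\rho^2$.

Let $\delta^i$ be the maximizer after $\xi_i$ is replaced by an independent copy $\xi_i'$. Let $\delta^{ij}$ be the maximizer after both $\xi_i$ and $\xi_j$ are so replaced. Put $Z_i=W_i(\delta^i)$ and $Z_i^j=W_i(\delta^{ij})$.

For $i\ne j$, the vector $Z_i^j$ does not depend on $\xi_j$, while $Z_j$ and $Z_j^i$ have mean zero over $\xi_j$. The same holds with $i$ and $j$ exchanged. Therefore

$$\mathbb E\langle Z_i,Z_j\rangle=\mathbb E\langle Z_i-Z_i^j,\,Z_j-Z_j^i\rangle\le4L^2\eta^2.$$

It follows that $\|b^{-1}\sum_iZ_i\|_{L^2}\le L\rho/\sqrt b+2L\eta$. Adding the bound $\|W_i(\tilde\delta)-Z_i\|\le2L\eta$ proves the claim. ∎

**Lemma 3.** *Let $\Psi$ be $2L$-smooth with $\Psi(x_0)-\inf\Psi\le\Delta$. Run steps 4 and 5 of Algorithm 1 with $\epsilon\le2G$. Suppose that, conditionally on the past,*

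$$\|g_t\|\le2G,\qquad\|\mathbb E_tg_t-\nabla\Psi(x_t)\|\le D,\qquad\mathbb E_t\|g_t-\mathbb E_tg_t\|^2\le V.$$

*Then there is $C=C(\beta_1,G/\epsilon)$ such that, for $\alpha=\gamma/\epsilon\le1/(CL)$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Psi(x_t)\|^2\le C\Big[\frac\Delta{\alpha T}+\alpha LV+D^2+G^2\min\Big\{(1-\beta_2)^2,\frac dT\Big\}\Big].$$

*Proof.* Below, $C'$ denotes constants depending only on $\beta_1$ and $G/\epsilon$. Let $P_t=\operatorname{diag}(\epsilon/\sqrt{\hat v_t})$ and $\nu=\epsilon/(2G)$. Then $\nu I\preceq P_t\preceq P_{t-1}\preceq I$. Define

$$\bar x_t=x_t-\frac{\alpha\beta_1}{1-\beta_1}P_{t-1}m_{t-1},\qquad e_t=\frac{(P_{t-1}-P_t)m_t}{1-\beta_1}.$$

The updates give $\bar x_0=x_0$ and $\bar x_{t+1}-\bar x_t=-\alpha P_{t-1}g_t+\alpha e_t$.

Each coordinate of $\hat v_t-\hat v_{t-1}$ is at most $4G^2(1-\beta_2)$. So $\|P_{t-1}-P_t\|\le C'(1-\beta_2)$. Also
$$\sum_t\|P_{t-1}-P_t\|^2\le\sum_t\operatorname{tr}(P_{t-1}-P_t)\le d.$$
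Hence

$$\frac1T\sum_{t<T}\|e_t\|^2\le C'G^2\min\{(1-\beta_2)^2,d/T\}.\tag{10}$$

The matrix $P_{t-1}$ is determined by the past. Smoothness therefore yields

$$\mathbb E_t\Psi(\bar x_{t+1})\le\Psi(\bar x_t)-\alpha\big\langle\nabla\Psi(\bar x_t),\,P_{t-1}\mathbb E_tg_t-\mathbb E_te_t\big\rangle+2L\alpha^2\,\mathbb E_t\big(\|g_t\|^2+\|e_t\|^2\big).$$

Moreover, $\|\nabla\Psi(\bar x_t)-\nabla\Psi(x_t)\|\le C'L\alpha\|m_{t-1}\|$. For $L\alpha\le1$, Young's inequality gives

$$\mathbb E_t\Psi(\bar x_{t+1})\le\Psi(\bar x_t)-\frac{\nu\alpha}2\|\nabla\Psi(x_t)\|^2+C'\alpha\big(D^2+\mathbb E_t\|e_t\|^2\big)+C'L\alpha^2\big(\|m_{t-1}\|^2+\mathbb E_t\|g_t\|^2\big).$$

By convexity, $\sum_{t<T}\|m_t\|^2\le\sum_{t<T}\|g_t\|^2$. We also have $\mathbb E_t\|g_t\|^2\le2\|\nabla\Psi(x_t)\|^2+2D^2+V$.

Sum over $t$ and take expectations. Once $4C'L\alpha\le\nu/4$, the gradient terms on the right are absorbed by half of the descent term. Dividing by $\nu\alpha T/4$ and using (10) completes the proof. ∎
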